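# Beyond Linear Scaling: When Signal Decay Closes the Computational Gap in Sparse CCA Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (SCCA) is believed to require quadratically many samples in the sparsity when the canonical vectors are flat and computation is limited. Xu, Wang and Eldar showed that linearly many suffice, up to logarithms, for power-law vectors whose decay rates sum to at least one. We ask when decay removes the cost of efficient computation altogether, including the leading constant. For total sparsity $k=o(n)$ and sample size proportional to $k\log(n/k)$, we introduce a potential built from the two energy profiles. Its global maximizer determines the optimal estimation error. Its first stalled point determines an error that a new polynomial-time pursuit attains. Under a hardness hypothesis for flat SCCA, the latter error is optimal in polynomial time, exactly so when $k=n^{o(1)}$. For decay rates below one and canonical correlation $\rho$, the pursuit is Bayes optimal at every sample ratio once the rates sum to at least $1+\rho^2$. Under the hypothesis, this boundary cannot be lowered. We also construct profiles that are recoverable in polynomial time arbitrarily close to the Fano bound.

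## I. Introduction

Canonical correlation analysis seeks the most correlated linear combinations of two sets of variables. In high dimensions the weight vectors are usually assumed to be sparse. With total sparsity $k$ in dimension $n$, about $k\log(n/k)$ samples then suffice. Reductions and low-degree calculations indicate that efficient algorithms need far more when the nonzero weights have equal magnitudes [2], [3].

Xu, Wang and Eldar [1] showed that decaying weights change this picture. Suppose that the squared weights in the two views decay as $i^{-\alpha_u}$ and $i^{-\alpha_v}$. Their Bilateral Spectral Energy Pursuit (Bi-SEP) needs only $O(k\log n)$ samples when $\alpha_u+\alpha_v>1$. The constant is unspecified, and they leave information-theoretic lower bounds for decaying profiles open.

It is therefore not known whether the gap disappears beyond their line or only shrinks to a constant factor. The difference matters, because at this scale a constant factor in the sample size can separate vanishing error from constant error. We ask: *for which pairs of profiles is a polynomial-time estimator asymptotically as accurate as the best estimator with the same samples?* Our contributions are as follows.

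1. **Exact statistical and computational errors.** We determine the limiting Bayes risk for general profiles (Theorem 1). We give an efficient algorithm with an explicit limiting error bound (Theorem 2). We match that bound by a reduction from flat SCCA (Theorem 3).

2. **A second phase transition.** For rates below one, the algorithm is Bayes optimal at every sample ratio when $\alpha_u+\alpha_v\ge1+\rho^2$. Between this line and the line of [1], an explicit constant-factor gap can remain (Corollary 1).

3. **Capacity-achieving profiles.** Suitable profiles allow consistent polynomial-time recovery arbitrarily close to the Fano bound (Corollary 2).

Theorem 3 and its consequences are conditional on a hardness hypothesis. All other results are unconditional.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $u_{(i)}$ is the $i$-th largest entry of $\mathbf u$ in magnitude. The vector $\mathbf u_S$ agrees with $\mathbf u$ on $S$ and is zero elsewhere. The operator $\mathcal H_t$ keeps the $t$ entries of largest magnitude. Constants $C,c>0$ may depend on fixed parameters but not on $n$. "With high probability" means with probability tending to one.

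Section II presents the model and the algorithm. Section III states the results, and Section IV proves them. Sections V and VI contain the discussion and conclusion. The appendices prove the supporting statements.

## II. Algorithm

### A. Problem Setup

We use the whitened rank-one model of [1]. The rows of $[\mathbf X,\mathbf Y]\in\mathbb R^{m\times2n}$ are independent $\mathcal N(0,\boldsymbol\Sigma)$ vectors with
$$\boldsymbol\Sigma_{xx}=\boldsymbol\Sigma_{yy}=\mathbf I_n,\qquad\boldsymbol\Sigma_{xy}=\rho\,\mathbf u\mathbf v^\top .$$
Here $\rho\in(0,1)$ is fixed. The unit vectors $\mathbf u,\mathbf v$ have supports $U,V$ of sizes $k_u,k_v$. We write $\mathbf X_i,\mathbf Y_j$ for the columns, $\widehat{\boldsymbol\Sigma}$ for the uncentered sample covariance, and $\mathbf W=\widehat{\boldsymbol\Sigma}_{xy}-\boldsymbol\Sigma_{xy}$.

Put $k=k_u+k_v$ and $L=\log(n/k)$. All limits are taken as $n\to\infty$ with
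$$k\to\infty,\qquad \frac kn\to0,\qquad\frac{k_u}k\to\kappa_u\in(0,1),\qquad\frac m{kL}\to\beta\in(0,\infty).$$
We set $\kappa_v=1-\kappa_u$ and call $\beta$ the *sample ratio*. Estimators are unit vectors, and the loss is $\sin^2\angle(\hat{\mathbf u},\mathbf u)=1-\langle\hat{\mathbf u},\mathbf u\rangle^2$.

Lower bounds use the *permutation prior*, which applies independent uniform signed permutations to two fixed vectors. They hold even for estimators that know $\rho$ and all the sorted magnitudes.

### B. Prior Art and Algorithmic Limitations

The relevant literature falls into two families. The first treats SCCA up to constant or logarithmic factors. It includes the minimax rates and planted-clique barrier of [2], the support recovery limits of [3], and the profile-dependent guarantee of [1].

The second family gives exact constants in other models. All-or-nothing transitions are known for flat signals in sparse regression [4] and sparse spiked matrices [5]. Luneau, Barbier and Macris [6] computed the limiting Bayes error of generalized linear models with finitely many amplitudes and $k=n^{1-\lambda}$, $0<\lambda<1/9$. Takeuchi [7] derived state evolution for message passing in generalized linear models with sublinear sparsity. Sharp thresholds are also known for CCA with dense directions [8].

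In a regression model the response is observed. In SCCA, the response for each view must be built from the other view, using the same samples. Splitting the samples across rounds costs a factor in $m$, and so does a union bound over all sparse supports. The usual proxy $\widehat{\boldsymbol\Sigma}_{xy}\hat{\mathbf v}$ has a further drawback: its noise does not decrease as more of the signal is explained.

### C. Bilateral Residual Pursuit (Bi-RP)

Algorithm 1 has two phases.

1. **Warm start.** Truncated power steps [9] are run with growing supports, following the principle of Bi-SEP. This phase stops at $o(k)$ coordinates, so its constants do not affect the limit.

2. **Residual expansion.** Each view is correlated with the residual of the current fit, and coordinates above a fixed threshold are added permanently. Thresholding residual correlations is the idea behind stagewise orthogonal matching pursuit [10] and adaptive successive decoding [11].

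> **Algorithm 1: Bi-RP**
>
> **Input:** $\mathbf X,\mathbf Y,k$. Let $t_0$ be the least element of $\{1,2,4,\dots\}$ with $t_0\ge k/L$. Set $R=\lceil L\rceil$ and $\tau^2=2L+6\log L$.
>
> 1. Let $(i_0,j_0)$ maximize $|(\widehat{\boldsymbol\Sigma}_{xy})_{ij}|$. Set $\hat{\mathbf u}=\mathbf e_{i_0}$ and $\hat{\mathbf v}=\mathbf e_{j_0}$.
> 2. For $t=2,4,\dots,t_0$, simultaneously replace $\hat{\mathbf u}$ and $\hat{\mathbf v}$ by the normalizations of $\mathcal H_t(\widehat{\boldsymbol\Sigma}_{xy}\hat{\mathbf v})$ and $\mathcal H_t(\widehat{\boldsymbol\Sigma}_{xy}^\top\hat{\mathbf u})$. Call the final supports $S_0,T_0$.
> 3. For $r=0,\dots,R-1$, compute the leading singular triple $(\hat\sigma,\hat{\mathbf u},\hat{\mathbf v})$ of $(\widehat{\boldsymbol\Sigma}_{xy})_{S_r,T_r}$, padded with zeros. Set
> $$\mathbf z_u=\mathbf Y\hat{\mathbf v}-\hat\sigma\mathbf X\hat{\mathbf u},\qquad S_{r+1}=S_r\cup\{i:|\mathbf X_i^\top\mathbf z_u|>\tau\|\mathbf z_u\|\},$$
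> $$\mathbf z_v=\mathbf X\hat{\mathbf u}-\hat\sigma\mathbf Y\hat{\mathbf v},\qquad T_{r+1}=T_r\cup\{j:|\mathbf Y_j^\top\mathbf z_v|>\tau\|\mathbf z_v\|\}.$$
>
> **Output:** the leading singular pair of $(\widehat{\boldsymbol\Sigma}_{xy})_{S_R,T_R}$, padded with zeros.

The algorithm runs in polynomial time and uses neither $\rho$ nor the profiles.

## III. Results

### A. Signal Energy Parameterization

Let $E_u(p)=\sum_{i\le p}u_{(i)}^2$, so that $s_u=1/E_u$ is the structure function of [1]. Define $E_v$ and $s_v$ in the same way.

**Definition 1 (Limiting profiles).** We assume that the limits
$$F(a)=\lim_nE_u(\lceil ak\rceil),\qquad G(b)=\lim_nE_v(\lceil bk\rceil)$$
exist for $a,b>0$. We set $F(0)=F(0+)$ and $G(0)=G(0+)$.

Every sequence of signals has a subsequence with this property. The function $F$ is continuous, concave, nondecreasing, positive on $(0,\infty)$, and equal to one on $[\kappa_u,\infty)$. We write $F'$ for its right derivative, and similarly for $G$.

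A *power-law profile* has $u_{(i)}^2\propto i^{-\alpha_u}$ for $i\le k_u$. Its limit is $F(a)=\min(a/\kappa_u,1)^{1-\alpha_u}$ if $0\le\alpha_u<1$, and $F\equiv1$ if $\alpha_u\ge1$.

**Definition 2 (Potential and stalled points).** Let $\mathcal I(z)=-\frac12\log(1-z)$, and define
$$\phi_\beta(a,b)=\beta\,\mathcal I\big(\rho^2F(a)G(b)\big)-a-b,\qquad(a,b)\in[0,1]^2 .$$
Let $(a_*,b_*)$ be its coordinatewise greatest maximizer, which exists by Lemma 1.

Call $(a,b)$ *stalled* if $F(a)G(b)>0$ and both right partial derivatives of $\phi_\beta$ are nonpositive. The two derivative conditions read
$$F'(a)\le\lambda(F(a),G(b)),\quad G'(b)\le\lambda(G(b),F(a)),\qquad\lambda(f,g):=\frac{2(1-\rho^2fg)}{\beta\rho^2g}.\tag{1}$$
The point $(1,1)$ is always stalled. Let $a_\circ(\beta)$ and $b_\circ(\beta)$ be the infima of the first and second coordinates of the stalled points.

The first term of $\phi_\beta$ is the information shared by the leading $ak$ and $bk$ coordinates. The remaining terms are the cost of locating those coordinates. Both are measured in units of $kL$.

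### B. Main Recovery Guarantees

Each theorem is stated for $\mathbf u$. The symmetric statement holds for $\mathbf v$.

**Theorem 1 (Optimal error).**

*(a) Under the permutation prior, every estimator satisfies*
$$\liminf_n\mathbb E\sin^2\angle(\hat{\mathbf u},\mathbf u)\ge1-F(a_*).$$

*(b) Suppose that $\phi_\beta$ has a unique maximizer and $F(a_*)G(b_*)>0$. Then an estimator that uses only $k$ and $\rho$ satisfies $\sin^2\angle(\hat{\mathbf u},\mathbf u)\to1-F(a_*)$ in probability, for every sequence of signals with profiles $F,G$.*

The maximizer is unique for all but countably many $\beta$. If $F(a_*)=0$, part (a) is already tight.

An efficient algorithm must also be able to start. We require that the sample complexity expression of [1], restricted to small supports, be negligible:
$$\lim_{\delta\downarrow0}\ \limsup_n\ \frac1m\max_{1\le t\le\delta k}t\,s_u(t)s_v(t)\log\frac{en}t=0.\tag{2}$$

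**Theorem 2 (Error of Bi-RP).** *Assume (2). For every $\varepsilon>0$, with high probability the output of Algorithm 1 satisfies*
$$\sin^2\angle(\hat{\mathbf u},\mathbf u)\le1-F(a_\circ(\beta))+\varepsilon .$$

For the converse we assume that flat SCCA is hard with nearly linearly many samples. This is far below its conjectured quadratic threshold. Algorithms here may be randomized and nonuniform, and may use real arithmetic.

**Hypothesis 1 (Flat SCCA).** Fix any $\rho_0\in(0,1)$. Let $\mathbf w\in\mathbb R^{K^3}$ consist of $K$ blocks of length $K^2$. Each block has one nonzero entry, equal to $K^{-1/2}$, at an independent uniform position. Given $K^{1+o(1)}$ samples from the whitened model, no test running in time $\exp(K^{o(1)})$ distinguishes $\boldsymbol\Sigma_{xy}=\rho_0\mathbf w\mathbf w^\top$ from $\boldsymbol\Sigma_{xy}=0$ with advantage bounded away from zero for infinitely many $K$.

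**Theorem 3 (Optimality in polynomial time).** *Assume Hypothesis 1. Suppose that $\log k/\log n\to\theta\in[0,1/49)$ and $\log n=k^{o(1)}$. Let $\beta'>\beta/(1-7\sqrt\theta)$. Under the permutation prior, every polynomial-time estimator satisfies*
$$\liminf_n\mathbb E\sin^2\angle(\hat{\mathbf u},\mathbf u)\ge1-F(a_\circ(\beta')).$$

The function $a_\circ$ is nondecreasing. Hence, for $\theta=0$ and under (2), Theorems 2 and 3 match at all but countably many $\beta$. For $\theta>0$ they match up to the factor $1-7\sqrt\theta$ in the sample size, and the hypothesis is needed only for polynomial-time tests.

### C. Power-Law Phase Transition

Let $\beta_{\rm stat}$ be the infimum of the ratios with $F(a_*)=G(b_*)=1$. Define $\beta_{\rm alg}$ in the same way from $(a_\circ,b_\circ)$. These are the thresholds for consistent recovery given by the theorems above.

**Corollary 1 (Exact closure of the gap).** *Consider power-law profiles. Put $\bar\alpha=\min(\alpha_u,1)+\min(\alpha_v,1)$ and $\sigma=2-\bar\alpha$. Condition (2) holds whenever $\bar\alpha>1$.*

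*(a) If $\bar\alpha\ge1+\rho^2$, then for every $\beta$ and $\kappa_u$ the risks of Bi-RP converge to $1-F(a_*)$ and $1-G(b_*)$. Thus Bi-RP is asymptotically Bayes optimal in both views.*

*(b) Suppose that $\alpha_u,\alpha_v<1$ and $\kappa_u=(1-\alpha_u)/\sigma$, as holds for equal rates and equal sparsities. Then $\beta_{\rm stat}<\beta_{\rm alg}$ if and only if $\bar\alpha<1+\rho^2$, and the thresholds are as follows.*

| Aggregate decay | $\beta_{\rm stat}$ | $\beta_{\rm alg}$ |
|---|---|---|
| $\bar\alpha<1$ | $1/\mathcal I(\rho^2)$ | $\infty$ |
| $\bar\alpha=1$ | $1/\mathcal I(\rho^2)$ | $2/\rho^2$ |
| $1<\bar\alpha<1+\rho^2$ | $\displaystyle\sup_{0\le x<1}\frac{1-x}{\mathcal I(\rho^2)-\mathcal I(\rho^2x^\sigma)}$ | $\displaystyle\frac2{\bar\alpha-1}\Big(\frac{\bar\alpha-1}{\rho^2}\Big)^{1/\sigma}$ |
| $\bar\alpha\ge1+\rho^2$ | $\dfrac{2(1-\rho^2)}{\sigma\rho^2}$ | $\dfrac{2(1-\rho^2)}{\sigma\rho^2}$ |

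*In the first two rows, the optimal error jumps from one to zero at $\beta_{\rm stat}$.*

For example, take $\rho=0.8$, $k_u=k_v$ and $\alpha_u=\alpha_v=0.6$. This lies inside the linear regime of [1], yet $\beta_{\rm stat}\approx1.98$ and $\beta_{\rm alg}\approx2.34$. Between these ratios, consistent recovery is possible. Under Hypothesis 1 and for small $\theta$, it is not possible in polynomial time.

### D. Capacity-Achieving Profiles

Call a pair of profiles *full* if $F(a)<1$ for $a<\kappa_u$ and $G(b)<1$ for $b<\kappa_v$. This says that no positive fraction of either support has negligible energy.

**Corollary 2 (Efficient recovery at the Fano bound).** *For full profiles under the permutation prior, consistent estimation of both directions requires $\beta\ge1/\mathcal I(\rho^2)$. Conversely, fix $\eta\in(0,1)$ and let*
$$H(x)=\frac{1-(1-\rho^2)^{\eta+(1-\eta)x}}{\rho^2},\qquad E_u(p)=H(p/k_u)^{\kappa_u},\qquad E_v(q)=H(q/k_v)^{\kappa_v}$$
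*for $1\le p\le k_u$ and $1\le q\le k_v$. These profiles are full, and Bi-RP is consistent whenever $(1-\eta)\beta>1/\mathcal I(\rho^2)$.*

This is a two-view counterpart of the exponential power allocation for sparse superposition codes [11]. At $\eta=0$ the two profiles behave near the origin like power laws with rates $1-\kappa_u$ and $1-\kappa_v$. These rates lie exactly on the critical line of [1].

## IV. Proofs of Main Results

### A. Foundational Propositions and Lemmas

The statements in this subsection are proved in the appendices. For $A\subseteq U$ and $B\subseteq V$, define
$$\mathcal I_{A,B}=\mathcal I(\rho^2\|\mathbf u_A\|^2\|\mathbf v_B\|^2),\qquad\Phi(A,B)=m\mathcal I_{A,B}-L(|A|+|B|),\qquad\Phi^*=\max_{A,B}\Phi(A,B).$$

**Lemma 1 (Properties of the potential).**

*(i) The function $\phi_\beta$ is supermodular and has a greatest maximizer. The maximizer is unique for all but countably many $\beta$.*

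*(ii) If $\Phi(A,B)\ge\Phi^*-o(kL)$, then $\limsup E_u(|A|)\le F(a_*)$. Under the assumptions of Theorem 1(b), also $\|\mathbf u_A\|^2\to F(a_*)$ and $\|\mathbf v_B\|^2\to G(b_*)$.*

*(iii) If $p/k\to x>x_0\ge0$, then every limit point of $ku_{(p)}^2$ lies in $[F'(x),F'(x_0)]$.*

The next two statements control singular vectors on selected supports. Let $\omega(t)=C\sqrt{t\log(en/t)/m}$ with $C$ sufficiently large, and let $\omega(0)=0$.

**Proposition 1 (Uniform noise bounds).** *With high probability, the following hold for all $0\le t\le k$.*

*(i) $\|\mathbf W_{S,T}\|\le\omega(t)$ whenever $|S|,|T|\le t$.*

*(ii) Every principal submatrix of $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ indexed by $U$, $V$ and at most $t$ further coordinates per view has norm at most $C\sqrt{k/m}+\omega(t)$.*

**Lemma 2 (Restricted singular vectors).** *Let $\sigma_0=\rho\|\mathbf u_S\|\|\mathbf v_T\|>0$, and suppose that $\|\mathbf W_{S,T}\|\le\varepsilon\sigma_0$. The leading singular triple of $(\widehat{\boldsymbol\Sigma}_{xy})_{S,T}$ satisfies $|\hat\sigma-\sigma_0|\le\varepsilon\sigma_0$ and*
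$$(1-2\varepsilon)\|\mathbf u_S\|\le|\langle\hat{\mathbf u},\mathbf u\rangle|\le\|\mathbf u_S\|.$$
*The same bounds hold for $\hat{\mathbf v}$ with $\|\mathbf v_T\|$.*

For $\|\mathbf u'\|,\|\mathbf v'\|\le1$, let $\Lambda(\mathbf u',\mathbf v')$ be the likelihood ratio of cross-covariance $\rho\mathbf u'\mathbf v'^\top$ against zero cross-covariance. Let $\mathcal F$ be the sigma-field generated by the columns in $U$ and $V$.

Let $\mathcal G$ be the set of pairs of $k$-sparse vectors in the unit ball with entries in $(L\sqrt k)^{-1}\mathbb Z$. By a volume bound, at most $(CL)^{2k}$ such pairs are supported within two given sets of size at most $k$.

**Proposition 2 (Likelihood bounds).** *The following hold on an $\mathcal F$-measurable event of high probability.*

*(i) For all $\mathbf u',\mathbf v'$, with $A=U\cap\operatorname{supp}\mathbf u'$ and $B=V\cap\operatorname{supp}\mathbf v'$,*
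$$\log\mathbb E[\Lambda(\mathbf u',\mathbf v')\mid\mathcal F]\le m\mathcal I_{A,B}+Ck\sqrt L .$$

*(ii) For all $A\subseteq U$ and $B\subseteq V$, rounding $(\mathbf u_A,\mathbf v_B)$ toward zero gives a pair in $\mathcal G$ with $\log\Lambda\ge m\mathcal I_{A,B}-Ck\sqrt L$.*

We next describe the dynamics of Algorithm 1. Write $f_r=\|\mathbf u_{S_r}\|^2$ and $g_r=\|\mathbf v_{T_r}\|^2$.

**Proposition 3 (Warm start and one round).** *Assume (2). On an event of high probability, the following statements and their counterparts for $\mathbf v$ hold uniformly in $r$.*

*(i) $f_0\ge E_u(t_0)/2$.*

*(ii) $\|\mathbf W_{S_r,T_r}\|=o(\sqrt{f_rg_r})$.*

*(iii) For each fixed $\eta>0$, the coordinates $i\notin S_{r+1}$ with $ku_i^2\ge(1+\eta)\lambda(f_r,g_r)$ have total energy $\sum u_i^2=o(E_u(t_0))$.*

For the reduction, we split each of $U$ and $V$ into a *head* and a *tail*. Let $f,g$ be the head energies, and let $\mathbf u^{\rm t},\mathbf v^{\rm t}$ be the tail parts of the signals.

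**Proposition 4 (Simulating the tails).**

*(i) Given the head columns, the tail columns $\mathbf X_i$ and $\mathbf Y_j$ have means $u_i\boldsymbol\mu_u$ and $v_j\boldsymbol\mu_v$. The vectors $\boldsymbol\mu_u,\boldsymbol\mu_v$ are explicit linear functions of the head columns, and*
$$\boldsymbol\mu_u\sim\mathcal N(0,\nu\mathbf I_m),\qquad\nu=\frac{\rho^2g}{1-\rho^2fg}.$$
*The same holds for $\boldsymbol\mu_v$ with $f$ and $g$ exchanged. The centered tail rows are i.i.d. $\mathcal N(0,\boldsymbol\Sigma^{\rm t})$ and independent of the heads, with $\boldsymbol\Sigma^{\rm t}_{xx}=\mathbf I-\nu\,\mathbf u^{\rm t}\mathbf u^{{\rm t}\top}$.*

*(ii) Suppose that all squared tail entries are $O(1/k)$. Let $K=\lceil k/\log k\rceil$ and $\rho_0=(1+\rho)/2$. For large $n$, a randomized polynomial-time map turns one sample from Hypothesis 1 into $K^2$ copies of every tail coordinate. Under the null, all copies are independent standard normals. Under the alternative, $\mathbf w$ determines one planted copy of each tail coordinate. Given $\mathbf w$, the planted copies have joint law $\mathcal N(0,\boldsymbol\Sigma^{\rm t})$, and the other copies are standard normals independent of everything else.*

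The last lemma is a crude form of the undetectability of sparse Gaussian mixtures [12].

**Lemma 3 (Hiding mean shifts).** *Fix $\gamma\in(0,1)$ and $0<\delta<(1-\gamma)^2/16$. Take between $n/2$ and $n$ independent $\mathcal N(0,\mathbf I_m)$ vectors. Add deterministic shifts of squared norm at most $2\gamma\log n$ to at most $n^\delta$ of them, and shuffle uniformly. The result is within total variation distance $o(1)$ of the unshifted law, uniformly over the shifts.*

### B. Proof of Theorem 1

**1. Lower bound on the marginal likelihood.** Let $Z$ be the prior average of $\Lambda$. The maximum $\Phi^*$ is attained by sets of leading coordinates whose sizes $p,q$ do not depend on the permutations.

Let $\mathcal G_0\subseteq\mathcal G$ consist of the pairs with at most $p$ and $q$ nonzero entries. Since $\binom np\le e^{pL}k^p/p!\le e^{pL+k}$, we have
$$\log|\mathcal G_0|\le(p+q)L+Ck\log L .$$
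Let $\bar\Lambda$ be the average of $\Lambda$ over $\mathcal G_0$. The data have marginal density $Z$ with respect to the null, so $\mathbb E[\bar\Lambda/Z]=1$. Markov's inequality and Proposition 2(ii) give, with high probability,
$$\log Z\ge\log\bar\Lambda-k\ge\Phi^*-Ck\sqrt L.\tag{3}$$

**2. Overlap with a posterior draw.** Let $Z_{A,B}$ be the contribution to $Z$ from pairs whose supports meet $U$ and $V$ exactly in $A$ and $B$. These pairs have prior mass at most $(k/n)^{|A|+|B|}$. With $(\mathbf u,\mathbf v)$ fixed, Proposition 2(i) gives
$$\mathbb E[Z_{A,B}\mid\mathcal F]\le\exp\big(\Phi(A,B)+Ck\sqrt L\big).$$
There are $2^k$ choices of $(A,B)$. By Markov's inequality and (3), those with $\Phi(A,B)<\Phi^*-kL^{3/4}$ have total posterior mass $o(1)$ with high probability.

Let $(\mathbf u',\mathbf v')$ be a posterior draw, with intersections $(A,B)$. It has the same sorted magnitudes as the truth. By Lemma 1(ii), with high probability,
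$$|\langle\mathbf u,\mathbf u'\rangle|\le\|\mathbf u_A\|\|\mathbf u'_A\|\le E_u(|A|)\le F(a_*)+o(1).$$
Put $\mathbf P=\mathbb E[\mathbf u\mathbf u^\top\mid\mathbf X,\mathbf Y]$. Given the data, $\mathbf u$ and $\mathbf u'$ are i.i.d. Hence every estimator satisfies
$$\mathbb E\langle\hat{\mathbf u},\mathbf u\rangle^2=\mathbb E\,\hat{\mathbf u}^\top\mathbf P\hat{\mathbf u}\le\big(\mathbb E\|\mathbf P\|_F^2\big)^{1/2}=\big(\mathbb E\langle\mathbf u,\mathbf u'\rangle^2\big)^{1/2}\le F(a_*)+o(1).$$
This proves (a).

**3. An optimal estimator.** Maximize over $\mathcal G$ the score
$$\log\Lambda(\mathbf u',\mathbf v')-(L+L^{3/4})(\|\mathbf u'\|_0+\|\mathbf v'\|_0).$$
Let $S,T$ be the supports of a maximizer, and output the leading singular pair of $(\widehat{\boldsymbol\Sigma}_{xy})_{S,T}$.

For a pair in $\mathcal G$, let $d$ count its nonzero entries outside the true supports. Since $ne^{-L}=k$,
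$$\sum_{\mathcal G}e^{-Ld}\le(CL)^{2k}\,2^k(1+e^{-L})^{2n}\le e^{Ck\log L}.$$
Apply Markov's inequality and Proposition 2(i) to $\sum_{\mathcal G}\Lambda\,e^{-m\mathcal I_{A,B}-Ld}$. With high probability, every pair in $\mathcal G$ satisfies $\log\Lambda\le m\mathcal I_{A,B}+Ld+Ck\sqrt L$.

Now let $A,B,d$ belong to the maximizer, and write $\Psi(A,B)=\Phi(A,B)-L^{3/4}(|A|+|B|)$. Comparison with the pairs in Proposition 2(ii) gives
$$\Psi(A,B)-L^{3/4}d\ge\max_{A',B'}\Psi(A',B')-Ck\sqrt L .$$
It follows that $d\le CkL^{-1/4}$ and $\Phi(A,B)\ge\Phi^*-o(kL)$.

The first bound and Proposition 1(ii) give $\|\mathbf W_{S,T}\|\to0$. The second bound and Lemma 1(ii) give $\|\mathbf u_S\|^2\to F(a_*)>0$ and $\|\mathbf v_T\|^2\to G(b_*)>0$. Lemma 2 proves (b). ∎

### C. Proof of Theorem 2

We argue deterministically along any sequence of outcomes in the events of Proposition 3. Part (iii) with $\eta=1$ gives, for every $t\ge t_0$,
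$$f_{r+1}\ge(1-o(1))E_u(t)-\frac{2t}k\lambda(f_r,g_r).\tag{4}$$

**1. Reaching constant energy.** By (2), we can fix $\delta\in(0,1)$ such that, for large $n$,
$$t\,s_u(t)s_v(t)\le\beta\rho^2k/64\qquad\text{for all }t\le\delta k.\tag{5}$$
Let $t\le\delta k$ be a power of two larger than $t_0$. Suppose that $f_r\ge E_u(t/2)/2$ and $g_r\ge E_v(t/2)/2$. Then $g_r\ge E_v(t)/4$, so $\lambda(f_r,g_r)\le8s_v(t)/(\beta\rho^2)$. By (4) and (5),
$$f_{r+1}\ge(3/4-o(1))E_u(t)\ge E_u(t)/2,$$
and likewise $g_{r+1}\ge E_v(t)/2$.

Proposition 3(i) starts this induction, which lasts at most $\log_2L\le R/2$ rounds. The supports only grow. Therefore, for all $r\ge R/2$,
$$f_r\ge F(\delta)/4-o(1),\qquad g_r\ge G(\delta)/4-o(1).\tag{6}$$

**2. A round with negligible progress.** The sequence $f_r+g_r$ is nondecreasing and at most two. Thus some $r\in[R/2,R)$ has increment $O(1/R)=o(1)$. Pass to a subsequence on which $f_r,f_{r+1}\to f$ and $g_r,g_{r+1}\to g$. Define
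$$a=\min\{x\ge0:F'(x)\le\lambda(f,g)\},\qquad b=\min\{x\ge0:G'(x)\le\lambda(g,f)\}.$$
The minima exist and are at most one, because $F',G'$ are right-continuous and vanish at one.

We claim that $f\ge F(a)$. If $a=0$, then (4) gives $f\ge F(x)-2x\lambda(f,g)$ for every $x>0$, and we let $x\downarrow0$.

If $a>0$, take $0<x<a$, so that $F'(x)>\lambda(f,g)$. By Lemma 1(iii), the leading $\lceil xk\rceil$ coordinates eventually meet the condition of Proposition 3(iii) for some fixed $\eta$. Hence $f\ge F(x)$, and we let $x\uparrow a$. In the same way, $g\ge G(b)$.

**3. The point $(a,b)$ is stalled.** The function $\lambda$ decreases in both arguments. Thus
$$F'(a)\le\lambda(f,g)\le\lambda(F(a),G(b)),$$
and similarly for $G'(b)$.

It remains to check that $F(a)G(b)>0$. Taking limits in (5) and (6) gives $\delta\lambda(f,g)\le F(\delta)/8$. By monotonicity and concavity, $F(a)\ge F(\delta)-\delta\lambda(f,g)>0$. Likewise $G(b)>0$.

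Hence $(a,b)$ is stalled, and $f\ge F(a)\ge F(a_\circ)$. The argument applies within any subsequence, so $\liminf f_R\ge F(a_\circ)$. Proposition 3(ii) and Lemma 2 give $\langle\hat{\mathbf u},\mathbf u\rangle^2=(1-o(1))f_R$. ∎

### D. Proof of Theorem 3

Let $(a,b)$ be stalled at ratio $\beta'$. Suppose that a polynomial-time estimator has $\mathbb E\langle\hat{\mathbf u},\mathbf u\rangle^2\ge F(a)+2\varepsilon$ along a subsequence, for some $\varepsilon>0$. We contradict Hypothesis 1. Taking the infimum over stalled points then proves the theorem.

**1. Choosing the heads.** Fix constants with
$$\beta/\beta'<\gamma_0<\gamma<1-7\sqrt\theta,\qquad3\theta<\delta<(1-\gamma)^2/16.$$
Let the heads be the leading $\lceil(a+\eta)k\rceil$ and $\lceil(b+\eta)k\rceil$ coordinates, capped at the support sizes.

Stalling at $\beta'$ gives $F'(a)\le(\beta/\beta')\lambda(F(a),G(b))$, and similarly for $G'(b)$. By Lemma 1(iii) and continuity, for small fixed $\eta>0$ and large $n$ we have $f\le F(a)+\varepsilon$, and all tail entries satisfy
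$$ku_i^2\le\gamma_0\lambda(f,g),\qquad kv_j^2\le\gamma_0\lambda(g,f).$$
The energies $f,g$ are bounded away from zero, so Proposition 4(ii) applies. Since $\nu\lambda(f,g)=2/\beta$, with high probability all tail entries satisfy
$$\|u_i\boldsymbol\mu_u\|^2,\ \|v_j\boldsymbol\mu_v\|^2\le(2\gamma_0+o(1))L\le2\gamma\log n.\tag{7}$$

**2. Building an instance.** Take $2m$ samples from Hypothesis 1, and apply the map of Proposition 4(ii) to each. From the first $m$ outputs, build a data set as follows.

- Draw the head columns from their known marginal law.
- Add $u_i\boldsymbol\mu_u$ to every copy of tail coordinate $i$ in the first view. Add $v_j\boldsymbol\mu_v$ to every copy of tail coordinate $j$ in the second view.
- Pad each view to $n$ columns with independent standard Gaussian columns.
- Apply an independent uniform signed permutation to each view.

Under the alternative, the heads and planted copies have exactly the joint law of the signal columns. Their positions and signs follow the permutation prior.

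Condition on these columns and their positions. The other columns are independent standard Gaussian vectors in random order, except that at most $kK^2\le n^\delta$ of them are shifted. By (7) and Lemma 3, the joint law of the signal and the data is within $o(1)$ of the SCCA model in total variation.

**3. Testing.** Run the estimator on this data set. Let $\mathbf u^{\rm t}$ now denote the tail after permutation. We have
$$\langle\hat{\mathbf u},\mathbf u\rangle^2\le f+3|\langle\hat{\mathbf u},\mathbf u^{\rm t}\rangle|.$$
Under the alternative, it follows that $|\langle\hat{\mathbf u},\mathbf u^{\rm t}\rangle|\ge\varepsilon/6$ with probability at least $\varepsilon/6-o(1)$.

From the remaining $m$ outputs, form first-view vectors using the same signed permutation. Add no shifts, and fill the head and padding positions with fresh standard normals. Given $\mathbf w$ and the permutation, these vectors are independent of $\hat{\mathbf u}$. Their covariance is $\mathbf I$ under the null and $\mathbf I-\nu\mathbf u^{\rm t}\mathbf u^{{\rm t}\top}$ under the alternative.

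Reject the null if their empirical second moment along $\hat{\mathbf u}$ is below $1-\nu\varepsilon^2/72$. Since $\nu$ is bounded away from zero, this test has size $o(1)$ and power at least $\varepsilon/6-o(1)$. It uses $2m=K^{1+o(1)}$ samples and time $\mathrm{poly}(n)=\exp(K^{o(1)})$. This contradicts Hypothesis 1. ∎

### E. Proof of Corollary 1

**1. Condition (2).** For a power law, $E_u(t)$ is nondecreasing in the decay rate. An integral comparison therefore gives $s_u(t)\le C(k/t)^{1-\alpha}$ for $t\le k$, whenever $0\le\alpha\le\alpha_u$ and $\alpha<1$. If $\bar\alpha>1$, then for some $\sigma'<1$,
$$t\,s_u(t)s_v(t)\log(en/t)\le Ck(t/k)^{1-\sigma'}\big(L+\log(ek/t)\big).$$
This implies (2).

**2. Part (a).** If $\sigma=0$, then $F=G\equiv1$ and Theorem 2 gives the claim. Otherwise put $h(a,b)=(F(a)G(b))^{1/\sigma}$. This is a weighted geometric mean of $\min(a/\kappa_u,1)$ and $\min(b/\kappa_v,1)$, so it is concave. We have $\phi_\beta=\beta\psi(h)-a-b$, where
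$$\psi(x)=\mathcal I(\rho^2x^\sigma),\qquad\frac1{\psi'(x)}=\frac{2(x^{1-\sigma}-\rho^2x)}{\sigma\rho^2}.\tag{8}$$
The last expression is strictly increasing on $(0,1)$ exactly when $1-\sigma\ge\rho^2$, that is, when $\bar\alpha\ge1+\rho^2$.

In that case $\psi$ is increasing and strictly concave, so $\phi_\beta$ is concave. All maximizers have the same value of $h$, and hence of $a+b$. They therefore all equal the greatest maximizer $\mathbf s_*=(a_*,b_*)$.

Let $\mathbf s$ be stalled. The derivative of $\phi_\beta$ at $\mathbf s$ is nonpositive in every nonnegative direction. By concavity, $\phi_\beta(\mathbf s\vee\mathbf s_*)\le\phi_\beta(\mathbf s)$. Supermodularity then gives $\phi_\beta(\mathbf s\wedge\mathbf s_*)\ge\phi_\beta(\mathbf s_*)$, so $\mathbf s\ge\mathbf s_*$.

Thus $a_\circ\ge a_*$ and $b_\circ\ge b_*$. The upper bound of Theorem 2 meets the lower bound of Theorem 1(a).

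**3. Part (b).** The weights in $h$ are now $\kappa_u$ and $\kappa_v$. The arithmetic–geometric mean inequality gives $h\le a+b$, with equality exactly on the diagonal $\{x(\kappa_u,\kappa_v):0\le x\le1\}$. So the maximizers of $\phi_\beta$ lie on the diagonal and maximize $\beta\psi(x)-x$. Hence
$$\beta_{\rm stat}=\sup_{0\le x<1}\frac{1-x}{\psi(1)-\psi(x)}.\tag{9}$$

At a diagonal point with $0<x<1$, both partial derivatives of $\phi_\beta$ equal $\beta\psi'(x)-1$. Suppose that $(a,b)$ is stalled and $x=\min(a/\kappa_u,b/\kappa_v)<1$, say with $x=a/\kappa_u$. Lowering $b$ to $x\kappa_v$ does not increase $\partial_a\phi_\beta$, so $\beta\psi'(x)\le1$. Conversely, this inequality makes the diagonal point stalled. Hence
$$\beta_{\rm alg}=\sup_{0<x<1}1/\psi'(x).\tag{10}$$

There are three cases.

- If $\sigma\ge1$, then $\psi$ is strictly convex. The maximizer jumps from $x=0$ to $x=1$ at $\beta=1/\mathcal I(\rho^2)$, and Theorem 1 gives the jump in the error. The supremum (10) is infinite for $\sigma>1$. It equals $2/\rho^2>1/\mathcal I(\rho^2)$ for $\sigma=1$.
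- If $1-\rho^2<\sigma<1$, then $1/\psi'$ has a unique maximum, at $x^\sigma=(1-\sigma)/\rho^2$. This gives the stated $\beta_{\rm alg}$. The ratio in (9) is the harmonic mean of $1/\psi'$ over $[x,1]$. It extends continuously to $[0,1]$ and is everywhere smaller than $\beta_{\rm alg}$.
- If $\sigma\le1-\rho^2$, then $1/\psi'$ is increasing, and both suprema equal $1/\psi'(1)$. ∎

### F. Proof of Corollary 2

By Theorem 1(a), consistency forces $F(a_*)=G(b_*)=1$. For full profiles this gives $a_*+b_*\ge1$. Therefore
$$\beta\mathcal I(\rho^2)-1\ge\phi_\beta(a_*,b_*)\ge\phi_\beta(0,0)\ge0 .$$

For the converse, $H$ is positive, strictly increasing and concave, with $H(1)=1$. The stated energies thus have positive nonincreasing increments and define full profiles. The structure functions are bounded, so (2) holds.

On the diagonal, $FG=H(x)$, and $\mathcal I(\rho^2H(x))=(\eta+(1-\eta)x)\,\mathcal I(\rho^2)$. For $x<1$, both right partial derivatives of $\phi_\beta$ there equal $(1-\eta)\beta\mathcal I(\rho^2)-1>0$. The comparison used for (10) shows that every stalled point has $a\ge\kappa_u$ and $b\ge\kappa_v$. Theorem 2 gives consistency. ∎

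## V. Discussion

### A. Relationship to Earlier Work

The structure functions, the largest-entry initialization and the growing supports come from [1]. The trade-off in $\phi_\beta$ between information and location cost has a one-view precedent in [6]. That result is proved by interpolation, whereas the first-moment argument here covers general profiles and all diverging $k=o(n)$. The contrast between a global optimum and a first fixed point is familiar from message passing [5], [7].

Conditioning a spiked Gaussian vector on some of its coordinates is used in [13]–[15] to connect sparse PCA with sparse regression. Block-structured hardness assumptions are used in [16]. Those reductions concern orders of magnitude. Our reduction keeps the leading constant by simulating the conditional law of both tails exactly, and by hiding their means just below the detection level.

### B. Why the Line Moves by $\rho^2$

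Along the diagonal of Corollary 1(b), the leading fraction $x$ of the coordinates has squared correlation $\rho^2x^\sigma$. This is concave in $x$ exactly when $\alpha_u+\alpha_v\ge1$, which is the line of [1].

The information is $\mathcal I(\rho^2x^\sigma)$, and $\mathcal I$ is convex because each recovered coordinate lowers the residual variance. Weak coordinates can thus be worth finding together when none is detectable alone. By (8), additional decay $\rho^2$ is exactly what removes this effect.

### C. On the Hardness Hypothesis

Under the alternative in Hypothesis 1, the vectors $(\mathbf x\pm\mathbf y)/\sqrt2$ are independent with covariances $\mathbf I\pm\rho_0\mathbf w\mathbf w^\top$. The hypothesis is therefore a joint, block-structured form of the conjectured hardness of sparse PCA with positive and negative spikes [14], [15], [17]. We do not derive it from the planted clique conjecture.

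The standard low-degree calculation [17] supports it. For $M$ samples, the likelihood ratios of $\mathbf w$ and $\mathbf w'$ have inner product $(1-\rho_0^2\langle\mathbf w,\mathbf w'\rangle^2)^{-M}$. For independent draws, $K\langle\mathbf w,\mathbf w'\rangle$ is $\mathrm{Binomial}(K,K^{-2})$, whose $2d$-th moment is at most $(2d)^{2d}/K$. The squared norm of the likelihood ratio projected to degree at most $2D$ is thus
$$\sum_{d=0}^D\binom{M+d-1}d\rho_0^{2d}\,\mathbb E\langle\mathbf w,\mathbf w'\rangle^{2d}\le1+\frac1K\sum_{d=1}^D\Big(\frac{4ed(M+d)}{K^2}\Big)^d .$$
This tends to one for $M=K^{1+o(1)}$ and $D\le K^{0.9}$.

## VI. Conclusion

At sample sizes of order $k\log(n/k)$, one potential describes both the statistical and the computational limits of whitened rank-one SCCA. For power laws, aggregate decay above one gives linear sample complexity. Aggregate decay $\bar\alpha\ge1+\rho^2$ makes a polynomial-time estimator asymptotically optimal at every sample ratio.

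The results are asymptotic, with error terms that decay slowly in $L$, and we make no finite-sample or experimental claims. Three questions remain open: attaining $\beta_{\rm alg}$ on the line $\bar\alpha=1$, where (2) fails; removing the factor $1-7\sqrt\theta$ from Theorem 3; and finding the exact constants when the marginal covariances are unknown.

## Appendix A: Basic Lemmas

**Proof of Lemma 1.** (i) In the expansion $\mathcal I(\rho^2FG)=\sum_{j\ge1}\rho^{2j}F^jG^j/(2j)$, every term is a product of nondecreasing functions of $a$ and of $b$. So $\phi_\beta$ is supermodular, meaning that
$$\phi_\beta(\mathbf s\vee\mathbf s')+\phi_\beta(\mathbf s\wedge\mathbf s')\ge\phi_\beta(\mathbf s)+\phi_\beta(\mathbf s'),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The compact set of maximizers is therefore closed under $\vee$. A maximizer with the largest $a+b$ is then the greatest one.

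The function $\beta\mapsto\max\phi_\beta$ is convex, so it is differentiable outside a countable set. Each maximizer gives a supporting line with intercept $-(a+b)$. At a point of differentiability these lines coincide, so every maximizer equals the greatest one.

(ii) Using sets of leading coordinates and the continuity of $\phi_\beta$, we get $\liminf\Phi^*/(kL)\ge\max\phi_\beta$. Pass to a subsequence on which $|A|/k\to a$, $|B|/k\to b$, $\|\mathbf u_A\|^2\to f$ and $\|\mathbf v_B\|^2\to g$. By monotonicity and continuity, $f\le\limsup E_u(|A|)\le F(a)$, and likewise $g\le G(b)$. Hence
$$\max\phi_\beta\le\beta\mathcal I(\rho^2fg)-a-b\le\phi_\beta(a,b).$$
So $(a,b)$ is a maximizer and $fg=F(a)G(b)$. Both claims follow.

(iii) The value $u_{(p)}^2$ is at least the average over any block of later ranks, and at most the average over any block of earlier ranks. After multiplication by $k$, these averages converge to chord slopes of $F$. Concavity gives the claim. ∎

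**Proof of Lemma 2.** Weyl's inequality gives the bound on $\hat\sigma$. Also
$$(1-\varepsilon)\sigma_0\le\hat\sigma\le\rho\langle\hat{\mathbf u},\mathbf u\rangle\langle\hat{\mathbf v},\mathbf v\rangle+\varepsilon\sigma_0 .$$
The two inner products are at most $\|\mathbf u_S\|$ and $\|\mathbf v_T\|$ in magnitude, which gives the remaining bounds. ∎

**Proof of Lemma 3.** Let there be $J$ shifts, with $1\le J\le n^\delta$. Choose $J$ disjoint bins, each of size $N\ge n^{1-\delta}/4$. Before shuffling, place one shift at a uniform position in each bin. This does not change the shuffled law, so it suffices to sum the distances over the bins.

For a bin with shift $\boldsymbol\mu$, the likelihood ratio is the average of $N$ independent copies of $\ell=\exp(\boldsymbol\mu^\top\mathbf z-\|\boldsymbol\mu\|^2/2)$, where $\mathbf z\sim\mathcal N(0,\mathbf I_m)$. Put $x=n^{(1+\gamma)/2}$. Then $\mathbb E[\ell^2\mathbf 1\{\ell\le x\}]\le x$, and
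$$\mathbb E[\ell\,\mathbf 1\{\ell>x\}]=\mathbb P\big(\mathcal N(\|\boldsymbol\mu\|^2/2,\|\boldsymbol\mu\|^2)>\log x\big)\le n^{-(1-\gamma)^2/16}.$$
The total distance is at most $n^\delta\big(\sqrt{x/N}+n^{-(1-\gamma)^2/16}\big)$. This tends to zero because $\delta<(1-\gamma)^2/16<(1-\gamma)/6$. ∎

## Appendix B: Proofs of Propositions

### A. Proof of Proposition 1

We use the Gaussian covariance bound [18]. Since $\|\boldsymbol\Sigma\|\le2$, a fixed $d\times d$ principal submatrix of $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ has norm at most
$$C\Big(\sqrt{(d+x)/m}+(d+x)/m\Big)$$
with probability at least $1-2e^{-x}$.

There are at most $(en/t)^{2t}$ ways to choose $t$ coordinates in each view. Take $x=3t\log(en/t)$ for (i), and $x=k+3t\log(en/t)$ for (ii). In both cases $d+x=O(m)$, so the square-root term dominates up to a constant. The total failure probability is at most $2e^{-k}+4\sum_{t\ge1}e^{-tL}=o(1)$. ∎

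### B. Proof of Proposition 2

We work on the event of Proposition 1(ii) with $t=0$, which is $\mathcal F$-measurable. The columns outside $U$ and $V$ are standard Gaussian and independent of $\mathcal F$. Integrating them out takes a marginal of the candidate model. Therefore
$$\mathbb E[\Lambda(\mathbf u',\mathbf v')\mid\mathcal F]=\Lambda(\mathbf u'_A,\mathbf v'_B).$$
Restrict all matrices to the coordinates $(A,B)$, and let $\boldsymbol\Sigma'$ be the candidate covariance there. Then
$$\frac1m\log\Lambda(\mathbf u'_A,\mathbf v'_B)=-\frac12\log\det\boldsymbol\Sigma'-\frac12\operatorname{tr}\big((\boldsymbol\Sigma'^{-1}-\mathbf I)\widehat{\boldsymbol\Sigma}\big).$$
The matrix $\boldsymbol\Sigma'^{-1}-\mathbf I$ has rank at most two and norm at most $\rho/(1-\rho)$. Replacing $\widehat{\boldsymbol\Sigma}$ by $\boldsymbol\Sigma$ thus changes the right side by $O(\sqrt{k/m})$. After this replacement, the right side equals
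$$\mathcal I_{A,B}-\mathrm{KL}\big(\mathcal N(0,\boldsymbol\Sigma)\,\|\,\mathcal N(0,\boldsymbol\Sigma')\big).$$
The divergence is nonnegative and $\sqrt{mk}=O(k\sqrt L)$, which proves (i).

In (ii), rounding moves each vector by at most $1/L$. Both covariances have spectrum in $[1-\rho,1+\rho]$. So the divergence is at most $C\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2\le C/L^2$, which proves (ii). ∎

### C. Proof of Proposition 3

We work on the event of Proposition 1. Since $t_0=o(k)$, condition (2) gives
$$\varepsilon_n:=\max_{t\le t_0}\omega(t)\sqrt{s_u(t)s_v(t)}\big/\rho\to0 .$$

*Step 1: Warm start.* We show that the iterates with budget $t$ satisfy $\langle\hat{\mathbf u},\mathbf u\rangle^2\ge E_u(t)/2$ and $\langle\hat{\mathbf v},\mathbf v\rangle^2\ge E_v(t)/2$.

Maximality of the initial entry gives $|u_{i_0}v_{j_0}|\ge(1-2\varepsilon_n)|u_{(1)}v_{(1)}|$. This proves the case $t=1$.

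At budget $t\ge2$, the previous iterate has $\langle\hat{\mathbf v},\mathbf v\rangle^2\ge E_v(t/2)/2\ge E_v(t)/4$. The new $\hat{\mathbf u}$ maximizes $\hat{\mathbf u}^\top\widehat{\boldsymbol\Sigma}_{xy}\hat{\mathbf v}$ over $t$-sparse unit vectors. Comparison with the normalization of $\pm\mathcal H_t(\mathbf u)$ gives
$$|\langle\hat{\mathbf u},\mathbf u\rangle|\ge\sqrt{E_u(t)}-\frac{2\omega(t)}{\rho|\langle\hat{\mathbf v},\mathbf v\rangle|}\ge(1-4\varepsilon_n)\sqrt{E_u(t)}.$$
The other view is symmetric. This completes the induction and proves (i).

*Step 2: False selections.* The warm start uses fewer than $2t_0$ coordinates per view in total. Fix $i\notin U$. Consider a second run of the algorithm with column $\mathbf X_i$ deleted and the same $t_0,R,\tau$. Its residuals are independent of $\mathbf X_i$. In each round, their normalized inner product with $\mathbf X_i$ exceeds $\tau$ in magnitude with probability at most $e^{-\tau^2/2}$.

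The two runs coincide until the original run first selects $i$. So the probability that $i$ is first selected during residual expansion is at most $Re^{-\tau^2/2}$. The expected number of such coordinates in both views is at most
$$2nRe^{-\tau^2/2}=2kR/L^3=o(t_0).$$
With high probability, therefore, $|S_R\setminus U|\le3t_0$ and $|T_R\setminus V|\le3t_0$.

Let $\xi$ be the norm of $\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ restricted to $U\cup S_R$ and $V\cup T_R$. Since $k\le t_0L$, Proposition 1(ii) gives
$$\xi\le C\omega(t_0)=o\big(\sqrt{E_u(t_0)E_v(t_0)}\big).\tag{11}$$
Together with (i) and the monotonicity of $f_r,g_r$, this proves (ii).

*Step 3: True selections.* By (ii) and Lemma 2, round $r$ has $|\langle\hat{\mathbf v},\mathbf v\rangle|=(1-o(1))\sqrt{g_r}$ and $\hat\sigma^2=\rho^2f_rg_r+o(1)$. Hence
$$\|\mathbf z_u\|^2/m=\hat{\mathbf v}^\top\widehat{\boldsymbol\Sigma}_{yy}\hat{\mathbf v}-2\hat\sigma^2+\hat\sigma^2\hat{\mathbf u}^\top\widehat{\boldsymbol\Sigma}_{xx}\hat{\mathbf u}=1-\rho^2f_rg_r+o(1).$$
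The threshold is therefore
$$\tau\|\mathbf z_u\|/m=(1+o(1))\,\rho\sqrt{g_r\lambda(f_r,g_r)/k}.$$
For $i\in U\setminus S_r$ we have $\hat u_i=0$, so
$$\mathbf X_i^\top\mathbf z_u/m=\rho\langle\hat{\mathbf v},\mathbf v\rangle u_i+e_i,\qquad\sum_{i\in U\setminus S_r}e_i^2\le C\xi^2 .$$
If $ku_i^2\ge(1+\eta)\lambda(f_r,g_r)$ and $i$ is not selected, then $|e_i|\ge c\sqrt{g_r}\,|u_i|$, where $c>0$ depends only on $\eta$ and $\rho$. These coordinates have total energy at most $C\xi^2/g_r$. By (11) and $g_r\ge E_v(t_0)/2$, this is $o(E_u(t_0))$, which proves (iii). ∎

### D. Proof of Proposition 4

(i) Let $A,B$ be the heads, and set
$$\boldsymbol\mu_u=\frac{\rho(\mathbf Y\mathbf v_B-\rho g\,\mathbf X\mathbf u_A)}{1-\rho^2fg},\qquad\boldsymbol\mu_v=\frac{\rho(\mathbf X\mathbf u_A-\rho f\,\mathbf Y\mathbf v_B)}{1-\rho^2fg}.$$
Within one sample, $\mu_u$ has covariance $0$ with $x_l$ for $l\in A$, and covariance $\rho v_l$ with $y_l$ for $l\in B$. So for $i$ in the tail, $x_i-u_i\mu_u$ is uncorrelated with the heads, and hence independent of them. The same holds for $y_j-v_j\mu_v$.

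Direct calculation gives $\operatorname{Var}\mu_u=\nu$ and $\operatorname{Cov}(\mu_u,\mu_v)=-\rho^3fg/(1-\rho^2fg)$. Let $\mathbf N$ be the matrix with rows indexed by the tail coordinates and with columns $(\mathbf u^{\rm t},0)$ and $(0,\mathbf v^{\rm t})$. Then
$$\boldsymbol\Sigma^{\rm t}=\mathbf I+\mathbf N\mathbf Q\mathbf N^\top,\qquad\mathbf Q=\frac\rho{1-\rho^2fg}\begin{pmatrix}-\rho g&1\\1&-\rho f\end{pmatrix}.$$

(ii) The matrix $\boldsymbol\Sigma^{\rm t}$ is a Schur complement of a matrix with spectrum in $[1-\rho,1+\rho]$. Its spectrum lies in the same interval, so $\|\mathbf N\mathbf Q\mathbf N^\top\|\le\rho$. Also $\det\mathbf Q<0$.

In each view, sort the tail by magnitude and deal its coordinates cyclically into groups $1,\dots,K$. The energy of a group exceeds the average by at most the largest squared entry. Let $\mathbf N_h$ consist of the rows of $\mathbf N$ in group $h$, from both views. Then
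$$K\mathbf N_h^\top\mathbf N_h\preceq\mathbf D:=\mathbf N^\top\mathbf N+(CK/k)\mathbf I_2 .$$
Since $K/k\to0$, the matrix $\mathbf D^{1/2}\mathbf Q\mathbf D^{1/2}$ has norm at most $\rho+o(1)\le\rho_0$. It has one positive and one negative eigenvalue. By diagonalization, we can therefore write
$$\mathbf D^{1/2}\mathbf Q\mathbf D^{1/2}=\rho_0\,\mathbf O\mathbf J\mathbf O^\top,\qquad\mathbf J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\|\mathbf O\|\le1 .$$
Put $\boldsymbol\Gamma_h=\sqrt K\,\mathbf N_h\mathbf D^{-1/2}\mathbf O$, so that $\|\boldsymbol\Gamma_h\|\le1$.

Let $(x_{hl},y_{hl})$ be the input pair at position $l$ of block $h$. Define the $l$-th copy of the coordinates in group $h$ to be
$$\boldsymbol\Gamma_h(x_{hl},y_{hl})^\top+(\mathbf I-\boldsymbol\Gamma_h\boldsymbol\Gamma_h^\top)^{1/2}\boldsymbol\zeta_{hl},$$
where the $\boldsymbol\zeta_{hl}$ are fresh standard Gaussian vectors.

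Under the null, the output has identity covariance. Under the alternative and given $\mathbf w$, the covariance block between $(h,l)$ and $(h',l')$ gains the term $\rho_0w_{hl}w_{h'l'}\boldsymbol\Gamma_h\mathbf J\boldsymbol\Gamma_{h'}^\top$. This term vanishes unless both positions are planted. When both are planted, it equals $\mathbf N_h\mathbf Q\mathbf N_{h'}^\top$, as required. ∎
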